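\documentclass[10pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{coro}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{rem}{Remark}[section]
\newtheorem{ex}{Example}[section]

\newcommand{\RR}{\mathbb{R}}
\newcommand{\NN}{\mathbb{N}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\II}{\mathbf{1}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\ind}{\operatorname{ind}}

\begin{document}

\title{Limiting search cost distribution for the move-to-front rule\\
when finitely many miss ratios are known}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A list of $n$ files with iid weights of finite mean is maintained by the
move-to-front rule. As $n$ tends to infinity, the survival function of the
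stationary search cost per item is the miss ratio of a least-recently-used
cache. Suppose that this miss ratio is known exactly, and is positive, at $r$
cache sizes. We find its best possible bounds at every other size. In
particular, a weight law with $k$ values, all positive, is identified up to
scale by any $2k-1$ miss ratios, and never by fewer. The proof rests on a rule
of signs for the crossings of two search cost distributions. We end with
examples.
\end{abstract}

\section{Introduction and model}\label{sec:intro}

A list holds $n$ files. Requests are independent, and each one sends the
requested file to the head of the list. This is the move-to-front rule of
\cite{tsetlin} and \cite{mccabe}. The first $c$ positions of the list are the
content of a least-recently-used (LRU) cache of size $c$.

We use the model of Barrera, Huillet and Paroissin \cite{bhp}. The files have
iid nonnegative weights $\omega_1,\omega_2,\dots$, whose law $P$ has a finite
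positive mean. File $i$ is requested with probability
\[
\frac{\omega_i}{W_n}\;,\qquad\text{where}\quad W_n=\sum_{j=1}^n\omega_j\;.
\]
Let $S_n$ be the position of the requested file in steady state, counted from
$0$. It is shown in \cite{bhp} that $S_n/n$ converges in distribution to a
variable $S$. Thus $\PP(S>x)$ is the limiting miss ratio of a cache holding a
fraction $x$ of the files. That paper ends with the conjecture that
$\PP(S>x)\leqslant 1-x$, the value given by equal weights. This is the worst
case when nothing is known about $P$. We ask what happens once something has
been measured:
\begin{quote}
\emph{If the miss ratio is known at $r$ cache sizes, which values can it take at
another size, and which weights are the best and the worst?}
\end{quote}

Earlier work goes from the weights to the search cost. Limits for deterministic
weights appear in \cite{fagin} and \cite{jelenkovic}, and the transient regime is
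treated in \cite{bf} and \cite{hh}. Two request distributions have mostly been
compared by majorization. The monotonicity conjectured in \cite{fh} is false
\cite{hildebrand}, but Long \cite{long} recently proved that it holds, for
finite lists, along rays from the uniform distribution. We know of no work on
the question above. The usual restriction on the shape of $\PP(S>x)$ is
convexity, and Example \ref{ex:two} shows that it does not give the answer.

Our answer has the form of the Markov--Krein theory of the moment problem
\cite{ks}, from which we borrow the notions of index and principal
representation. That theory concerns constraints that are linear in $P$. A miss
ratio is not linear in $P$, because it is a derivative of the Laplace transform
of $P$ at a point which itself depends on $P$.

In section \ref{sec:cross}, we bound the number of crossings of two limiting
search cost distributions. In section \ref{sec:main}, we answer the question for
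exact, positive data. We deduce how many miss ratios identify a discrete law,
and how fast the bounds close up. We also give a version for finite $n$, for
the miss ratio weighted by the total request rate. Section \ref{sec:ex} contains
examples, in which the Gamma, Geometric and Poisson weights of \cite{bhp} turn
out to be extremal among log-concave weights of the corresponding kind.

\section{Crossings of two search cost distributions}\label{sec:cross}

Let $P$ be a law on $[0,\infty)$ with finite mean $\mu(P)$ and Laplace transform
$\phi_P$, and let $p_0=P(\{0\})$. We set
\[
M_P(x)=\begin{cases}
-\phi_P'\big(\phi_P^{-1}(1-x)\big)&\text{if }0\leqslant x<1-p_0\;,\\
0&\text{if }1-p_0\leqslant x\leqslant1\;.
\end{cases}
\]
This function is continuous and nonincreasing, it is positive on $[0,1-p_0)$,
and $M_P(0)=\mu(P)$. It determines $P$, because
$\phi_P^{-1}(1-x)=\int_0^x du/M_P(u)$. Theorem 2.2 and corollary 2.1 of
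\cite{bhp} can be stated as follows (see also formula (33) of \cite{hh}).

\begin{thm}[\cite{bhp}]\label{thm:bhp}
If $0<\mu(P)<\infty$, then $S_n/n$ converges in distribution to a variable $S$
such that $\PP(S>x)=M_P(x)/\mu(P)$ for $x\in[0,1]$.
\end{thm}

Let $Q$ be a second law, with $q_0=Q(\{0\})$. Let $f_P$ and $f_Q$ be densities
of $P$ and $Q$ with respect to $\nu=P+Q$, chosen so that $f_P+f_Q=1$ everywhere.
Define
\[
\rho(w)=\frac1w\ln\frac{f_P(w)}{f_Q(w)}\in[-\infty,\infty]\;,\qquad w>0\;.
\]
We put $\rho(0)=+\infty$ if $p_0>q_0$ and $\rho(0)=-\infty$ if $p_0<q_0$. If
$p_0=q_0$, we take $f_P(0)=f_Q(0)$ and remove $0$ from the domain of $\rho$.
The next theorem says that $M_P-M_Q$ cannot change sign more often than $\rho$
changes direction.

\begin{thm}\label{thm:signs}
Let $P\neq Q$ have finite positive means. Let $N\geqslant1$ and
$0\leqslant x_1<\dots<x_N<1$ be such that $M_P(x_N)+M_Q(x_N)>0$ and
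\begin{equation}\label{eq:alt}
(-1)^{j-1}\big(M_P(x_j)-M_Q(x_j)\big)\geqslant0\;,\qquad j=1,\dots,N\;.
\end{equation}
Then there are points $w_0>w_1>\dots>w_N$ in the domain of $\rho$ such that
\[
\rho(w_0)>\rho(w_1)<\rho(w_2)>\rho(w_3)<\cdots\;.
\]
\end{thm}

\begin{rem}
The inequalities in (\ref{eq:alt}) are weak, so a point where the two curves
meet can be given either sign. When the means are equal, $x_1=0$ is such a
point.
\end{rem}

A matrix is called strictly totally positive if all its minors are positive.
We use three classical facts.
\begin{itemize}
\item[(F1)] A square strictly totally positive matrix is a product of positive
diagonal matrices and of matrices $I+\gamma E_{i,i\pm1}$ with
$\gamma\geqslant0$, where $E_{i,i'}$ is a matrix unit (Whitney and Loewner; see
\cite{fz}).
\item[(F2)] Consider a square matrix whose columns correspond to increasing
values of $u$. Suppose that its rows are the functions $e^{ut}$ for increasing
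values of $t$, some of them followed immediately by $ue^{ut}$. Then its
determinant is positive \cite{karlin}.
\item[(F3)] Given finitely many integrable functions on a finite measure space,
some finitely supported positive measure gives them the same integrals
\cite{richter}.
\end{itemize}

The key step is the following lemma. When $g_j=(-1)^jg$, it is the classical
variation diminishing property. Deriving that property from (F1) is a known
idea, called corner cutting \cite{gm}. Here we need a different vector for each
row.

\begin{lem}\label{lem:cut}
Let $A$ be a strictly totally positive $L\times L$ matrix. Let $g_0,\dots,g_N$
be nonzero vectors of $\RR^L$ such that $g_{j-1}+g_j\leqslant0$ coordinatewise,
for $1\leqslant j\leqslant N$. Suppose that there are indices $l_0<\dots<l_N$
with $(Ag_j)(l_j)\geqslant0$ for all $j$. Then there are indices
$i_0<\dots<i_N$ with $g_j(i_j)>0$ for all $j$.
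\end{lem}

\begin{proof}
Add $\eta g_j$ to row $l_j$ of $A$, for each $j$. For small $\eta>0$ the matrix
remains strictly totally positive, so we may assume that $(Ag_j)(l_j)>0$.

Call a family $(g_j)$ \emph{good} if it satisfies the conclusion. The family
$(Ag_j)$ is good. Matrices with nonnegative entries preserve the inequalities
$g_{j-1}+g_j\leqslant0$. Hence it suffices to show, for each factor $B$ in (F1)
and each family satisfying these inequalities, that $(g_j)$ is good whenever
$(Bg_j)$ is.

This is clear for a diagonal factor. Let $B=I+\gamma E_{i,i'}$ with
$i'=i\pm1$, and let $i_0<\dots<i_N$ be indices that work for $(Bg_j)$. Since $B$
changes only coordinate $i$, they also work for $(g_j)$, unless $i_j=i$ and
$g_j(i)\leqslant0$ for some $j$. In that case $g_j(i)+\gamma g_j(i')>0$ forces
$g_j(i')>0$, and we replace $i_j$ by $i'$. The indices remain strictly
increasing. Indeed, $i'=i_{j\pm1}$ would give
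$g_{j\pm1}(i')=(Bg_{j\pm1})(i')>0$, contrary to $g_j+g_{j\pm1}\leqslant0$.
\end{proof}

\begin{proof}[Proof of theorem \ref{thm:signs}]
Let $y=\min(1-p_0,1-q_0)>0$. If $x_N\geqslant y$, then on $[y,x_N]$ one of the
two curves is zero and the other is positive. By (\ref{eq:alt}), this interval
contains no other $x_j$. By continuity, $x_N$ can then be replaced by a point
slightly to the left of $y$. So we assume that $x_N<y$.

Define $s_j$, $t_j$ and $\tau_j$ by
\[
\phi_P(s_j)=\phi_Q(t_j)=1-x_j\;,\qquad\tau_j=s_j-t_j\;.
\]
Then $0\leqslant t_1<\dots<t_N$. For real $\tau$, let
\[
d_\tau(w)=e^{-w\tau}f_P(w)-f_Q(w)\;.
\]
This is nonincreasing in $\tau$. It has the sign of $\rho(w)-\tau$ on the domain
of $\rho$, and it vanishes outside that domain. We have
\begin{equation}\label{eq:two}
\int e^{-wt_j}d_{\tau_j}\,d\nu=0\;,\qquad
\int we^{-wt_j}d_{\tau_j}\,d\nu=M_P(x_j)-M_Q(x_j)\;.
\end{equation}
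Moreover $\int e^{-wt_j}|d_{\tau_j}|\,d\nu>0$. Otherwise $Q=e^{-w\tau_j}P$, and
comparing total masses gives $\tau_j=0$ and $P=Q$.

By (F3), we can replace $\nu$ in these $3N$ integrals by a measure
$\sum_{i=1}^L\lambda_i\delta_{v_i}$ with $v_1>\dots>v_L\geqslant0$. Adding points
of mass zero, we arrange that $L\geqslant2N$. For $\varepsilon>0$, let
\[
a_j(v)=(1+\varepsilon v)e^{-vt_j}\;,\qquad b_j(v)=(1-\varepsilon v)e^{-vt_j}\;.
\]
Let $A$ be the $L\times L$ matrix with columns indexed by $v_1,\dots,v_L$ and
with rows $a_1,b_1,\dots,a_N,b_N$, followed by rows $e^{-vt}$ for $L-2N$
increasing values $t>t_N$. Consider a minor containing exactly $e$ complete
pairs $(a_j,b_j)$. By row operations, it equals
$(2\varepsilon)^e(\Delta+O(\varepsilon))$, where $\Delta$ is a determinant of
the form (F2) with $u=-v$. So we can fix $\varepsilon$ small enough for $A$ to
be strictly totally positive. By (\ref{eq:alt}) and (\ref{eq:two}),
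\begin{equation}\label{eq:rows}
(-1)^{j-1}\sum_i a_j(v_i)\lambda_id_{\tau_j}(v_i)\geqslant0\;,\qquad
(-1)^{j}\sum_i b_j(v_i)\lambda_id_{\tau_j}(v_i)\geqslant0\;.
\end{equation}

We now choose a level $\theta_j$ and a row $l_j$ for each $j=0,\dots,N$. For
$j=0$ take $\theta_0=\tau_1$ and the row $a_1$. For $j=N$ take $\theta_N=\tau_N$
and the row $b_N$. For $0<j<N$ take
\[
\theta_j=\begin{cases}
\max(\tau_j,\tau_{j+1})&\text{if $j$ is even,}\\
\min(\tau_j,\tau_{j+1})&\text{if $j$ is odd,}
\end{cases}
\]
with the row $b_j$ if $\theta_j=\tau_j$ and the row $a_{j+1}$ otherwise. Then
$l_0<\dots<l_N$. Of two consecutive levels $\theta_{j-1}$ and $\theta_j$, the
one with even index is at least $\tau_j$, and the other is at most $\tau_j$.

Put $g_j(i)=(-1)^j\lambda_id_{\theta_j}(v_i)$. These vectors are nonzero. They
satisfy $g_{j-1}+g_j\leqslant0$, because $d_\tau$ is nonincreasing in $\tau$.
They satisfy $(Ag_j)(l_j)\geqslant0$ by (\ref{eq:rows}). Lemma \ref{lem:cut}
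therefore gives points $w_j=v_{i_j}$ with $w_0>\dots>w_N$ and
$(-1)^j(\rho(w_j)-\theta_j)>0$. If $j$ is even and $j'=j\pm1$, then
$\rho(w_j)>\theta_j\geqslant\theta_{j'}>\rho(w_{j'})$.
\end{proof}

Rescaling the weights does not change $S$, so from now on a \emph{weight law}
has mean one. It is convenient to work in the larger set
\[
\cP=\{P:\ \mu(P)\leqslant1\}\;.
\]
A law $P$ with $\mu(P)<1$ is the weak limit, as $\eta\to0$, of the weight laws
$(1-\eta)P+\eta\delta_w$, with $w$ chosen to make the mean one. It describes a
list in which a vanishing fraction of the files receives a fraction $1-\mu(P)$
of the requests. If $P\in\cP$ has finite support, with $k$ atoms in
$(0,\infty)$, its \emph{index} is
\[
\ind(P)=2k+\II_{\{p_0>0\}}+\II_{\{\mu(P)<1\}}\;.
\]
Otherwise $\ind(P)=\infty$. We also let $\sigma(P)=1$ if $\mu(P)=1$, and
$\sigma(P)=-1$ if $\mu(P)<1$.

\begin{coro}\label{cor:index}
Let $P\neq Q$ belong to $\cP\setminus\{\delta_0\}$, and let $N=\ind(Q)-1$ be
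finite. There are no points $0<x_1<\dots<x_N<1$ such that $M_P(x_N)+M_Q(x_N)>0$
and
\[
\sigma(Q)\,(-1)^{j-1}\big(M_P(x_j)-M_Q(x_j)\big)\geqslant0\;,\qquad j=1,\dots,N\;.
\]
\end{coro}

\begin{proof}
Suppose that such points exist. Let $k$ be the number of positive atoms of $Q$,
and let $J=2k+\II_{\{q_0>0\}}$. If $\mu(Q)<1$, then $N=J$. If $\mu(Q)=1$, then
$N=J-1$, and we add the point $0$, at which $M_P\leqslant M_Q$. In both cases we
obtain $J$ points satisfying (\ref{eq:alt}) with $P$ and $Q$ exchanged. So there
are $w_0>\dots>w_J$ with $\rho(w_0)<\rho(w_1)>\rho(w_2)<\cdots$.

Choose the densities so that $\rho=+\infty$ outside the atoms of $Q$. Then
$w_0,w_2,\dots,w_{2k}$ are atoms of $Q$. They are all positive: if $q_0=0$ this
is clear, and if $q_0>0$ they exceed $w_{2k+1}$. Thus $Q$ has $k+1$ positive
atoms, a contradiction.
\end{proof}

For $Q=\delta_1$ we have $M_Q(x)=1-x$ and $N=1$. The corollary then gives
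$M_P(x)<1-x$ on $(0,1)$ for all other $P\in\cP$. This is the inequality
conjectured in \cite{bhp}. It also follows from convexity, and \cite{long}
proves it for finite lists.

\section{Search cost distribution with prescribed miss ratios}\label{sec:main}

Fix $r\geqslant1$ and $0=x_0<x_1<\dots<x_r<x_{r+1}=1$. For $P\in\cP$ and
$m\in(0,\infty)^r$, let
\[
F(P)=\big(M_P(x_1),\dots,M_P(x_r)\big)\;,\qquad\cC(m)=\{P\in\cP:\ F(P)=m\}\;.
\]
Our main result is the following.

\begin{thm}\label{thm:main}
Let $m\in(0,\infty)^r$ be such that $\cC(m)$ is not empty. Exactly one of the
following cases occurs.
\begin{itemize}
\item[(a)] $\cC(m)$ consists of a single law, of index at most $r+1$.
\item[(b)] $\cC(m)$ contains no law of index at most $r+1$, and exactly two laws
of index $r+2$: a law $P^+$ with mean one and a law $P^-$ with mean less than
one.
\end{itemize}
In case (b), let $0\leqslant i\leqslant r$ and $x\in(x_i,x_{i+1})$. Then every
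$P\in\cC(m)$ satisfies
\begin{equation}\label{eq:bounds}
(-1)^iM_{P^-}(x)\leqslant(-1)^iM_P(x)\leqslant(-1)^iM_{P^+}(x)\;.
\end{equation}
The two bounds are different. Every value strictly between them is attained by a
weight law in $\cC(m)$ of index $r+3$.
\end{thm}

\begin{rem}
The laws $P^+$ and $P^-$ do not depend on $x$. Their curves bound all the others
at all cache sizes at once, and they exchange roles at each measured size. Each
law has $r$ free parameters, and is the only solution of its type to the $r$
equations $F(P)=m$.
\end{rem}

\begin{rem}
The theorem also describes the positive vectors in $F(\cP)$. The first value
$m_1$ can be anything in $(0,1-x_1]$. As long as case (b) holds for
$m_1,\dots,m_j$, the next value can be any positive number in the closed
interval given by (\ref{eq:bounds}). If it is interior, case (b) holds again. If
it is an endpoint, or if $m_1=1-x_1$, the law and all later values are
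determined.
\end{rem}

\begin{proof}
\emph{Step 1: compactness and continuity.} By Markov's inequality and Fatou's
lemma, $\cP$ is compact for weak convergence. We claim that $P\mapsto M_P(x)$ is
continuous on $\cP$, for each $x\in(0,1)$.

Let $P_l\to P$. Then $\phi_{P_l}$ and $\phi_{P_l}'$ converge to $\phi_P$ and
$\phi_P'$, locally uniformly on $(0,\infty)$. Let $t_l$ solve
$\phi_{P_l}(t_l)=1-x$, with $t_l=\infty$ if there is no solution. Since
$1-\phi_{P_l}(t)\leqslant t$, we have $t_l\geqslant x$. Consider a subsequence
along which $t_l\to t\in[x,\infty]$. If $t<\infty$, then $\phi_P(t)=1-x$ and
$M_{P_l}(x)\to-\phi_P'(t)=M_P(x)$. If $t=\infty$, then $\phi_P\geqslant1-x$
everywhere, so $M_P(x)=0$, while $M_{P_l}(x)\leqslant1/t_l\to0$. This proves the
claim.

\medskip
\emph{Step 2: the bounds.} Let $P\neq Q$ belong to $\cC(m)$. Their curves meet
at $r$ points, where they are positive. By corollary \ref{cor:index},
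$\ind(Q)\geqslant r+2$. So if $\cC(m)$ contains a law of index at most $r+1$, we
are in case (a).

Suppose now that $\ind(Q)=r+2$. Let $x\in(x_i,x_{i+1})$ be such that
$M_P(x)+M_Q(x)>0$. Apply corollary \ref{cor:index} to the $r+1$ points
$x_1,\dots,x_i,x,x_{i+1},\dots,x_r$. The inequality required there holds at each
$x_j$, so it fails at $x$:
\begin{equation}\label{eq:strict}
\sigma(Q)\,(-1)^i\big(M_Q(x)-M_P(x)\big)>0\;.
\end{equation}
This gives (\ref{eq:bounds}) once $P^+$ and $P^-$ are known to exist. If $P$
also has index $r+2$, take $x\in(0,x_1)$ and exchange $P$ and $Q$ in
(\ref{eq:strict}). We get $\sigma(P)=-\sigma(Q)$. So $\cC(m)$ contains at most
one law of index $r+2$ for each value of $\sigma$.

\medskip
\emph{Step 3: existence of $P^+$ and $P^-$.} The condition $p_0<1-x_r$ means
that all coordinates of $F(P)$ are positive. Let
\[
\cU=\{P\in\cP:\ \ind(P)\geqslant r+2,\ p_0<1-x_r\}\;,\qquad\Omega=F(\cU)\;.
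\]
By step 2, $\Omega$ is exactly the set of positive vectors of $F(\cP)$ that are
not in case (a). A proper mixture of two laws has index at least that of each of
them. Hence $\cU$ is convex and $\Omega$ is connected.

For $\sigma=\pm1$, let $\cT_\sigma$ be the set of $P\in\cU$ with $\ind(P)=r+2$
and $\sigma(P)=\sigma$. All these laws have the same number $k\geqslant1$ of
positive atoms, and either all or none of them have an atom at $0$. We
parametrize them by the $k-1$ ratios of consecutive positive atoms, the $k-1$
ratios of their masses, the mass $p_0\in(0,1-x_r)$ if there is an atom at $0$,
and the mean $\mu\in(0,1)$ if $\sigma=-1$. These $r$ parameters range over a
nonempty open subset of $\RR^r$. The map $F$ is continuous in them by step 1,
and injective by step 2. By Brouwer's theorem on invariance of domain,
$F(\cT_\sigma)$ is open in $\RR^r$.

We next show that $F(\cT_\sigma)$ is closed in $\Omega$. Let $P_l\in\cT_\sigma$
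and $F(P_l)\to m\in\Omega$. Along a subsequence, $P_l$ converges to some
$Q\in\cC(m)$, and the $k$ positive atoms converge in $[0,\infty]$, as do their
masses. The limit can acquire an atom at $0$ only if a positive atom tends to
$0$. Its mean can drop below one only if a positive atom tends to $\infty$. Each
of these events adds $1$ to the index but removes a positive atom, which counts
for $2$. Hence either $\ind(Q)\leqslant r+1$, or $Q\in\cT_\sigma$. The first
possibility is excluded because $m\in\Omega$.

By connectedness, $F(\cT_\sigma)=\Omega$ for both values of $\sigma$. So case (b)
holds for every $m\in\Omega$, and $\Omega$ is open in $\RR^r$. The same
subsequence argument, together with uniqueness, shows that $P^+$ and $P^-$
depend continuously on $m\in\Omega$.

\medskip
\emph{Step 4: all intermediate values occur.} Fix $x\in(x_i,x_{i+1})$. By the
parity of the index, one of $P^+$ and $P^-$ has no atom at $0$, so its curve is
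positive at $x$. By (\ref{eq:strict}), $M_{P^+}(x)\neq M_{P^-}(x)$. Let $\cW$ be
the set of pairs $(m,m')$ such that $m\in\Omega$ and $m'$ lies strictly between
these two numbers. It is homeomorphic to $\Omega\times(0,1)$, and hence
connected.

Let $\Omega'$ be the set of step 3 for the $r+1$ points $x_1,\dots,x_r,x$. It is
nonempty and open. It consists of the positive vectors $(F(P),M_P(x))$ with
$\ind(P)\geqslant r+3$, so $\Omega'\subset\cW$ by (\ref{eq:strict}).

Suppose that $(m,m')\in\cW$ is a limit of points of $\Omega'$. By step 1, some
$P\in\cC(m)$ satisfies $M_P(x)=m'>0$. This law is neither $P^+$ nor $P^-$, so
its index is at least $r+3$, and $(m,m')\in\Omega'$. Thus $\Omega'$ is open and
closed in $\cW$, and $\Omega'=\cW$. Finally, step 3 for $r+1$ points shows that
each element of $\Omega'$ is attained by a law with mean one and index $r+3$.
\end{proof}

As a first consequence, we can count the measurements needed to identify the
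weights.

\begin{coro}\label{cor:ident}
Let $Q$ be a weight law with exactly $k$ values, all positive.
\begin{itemize}
\item[(i)] Its miss ratios at any $2k-1$ points of $(0,1)$ determine $Q$ among
all weight laws.
\item[(ii)] If $k\geqslant2$, its miss ratios at any $2k-2$ points of $(0,1)$
determine $Q$ among weight laws with at most $k$ values, but never among all
weight laws.
\end{itemize}
Moreover, any $r$ positive miss ratios of an arbitrary weight law are also those
of a weight law with at most $\lceil r/2\rceil+1$ values.
\end{coro}

\begin{proof}
We have $\ind(Q)=2k$, and $M_Q>0$ on $(0,1)$. With $r=2k-1$ we are in case (a).
With $r=2k-2$ we are in case (b) and $Q=P^+$, which is the only weight law of
index at most $2k$ in $\cC(m)$. For the last assertion, take the law itself in
case (a), and $P^+$ in case (b).
\end{proof}

Between the first and the last measured size, the two bounds approach each other
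exponentially fast, wherever the other sizes are placed.

\begin{coro}\label{cor:exp}
Let $0<a<b<1$ and $0<m_*\leqslant1$. There is $\theta=\theta(a,b,m_*)<1$ with the
following property. If $x_1=a$, $x_r=b$ and $m_r\geqslant m_*$, then all
$P,Q\in\cC(m)$ satisfy $|M_P-M_Q|\leqslant2\theta^r$ on $[a,b]$.
\end{coro}

\begin{proof}
Let $P\in\cC(m)$, $\psi=1-\phi_P$, $x\in[a,b]$ and $t=\psi^{-1}(x)$. Then
$t\geqslant a$ and $\psi'(t)\geqslant m_*$. On the complex disc
$|z-t|\leqslant am_*/2$ we have $\operatorname{Re}z\geqslant a/2$. Hence
\[
|\psi'(z)|\leqslant1\;,\qquad
|\psi''(z)|\leqslant\sup_{w\geqslant0}we^{-wa/2}\leqslant\frac1a\;,\qquad
|\psi'(z)-\psi'(t)|\leqslant\frac{m_*}{2}\;.
\]
So $\psi$ is injective on this disc. By Rouch\'e's theorem, its image contains
the open disc of centre $x$ and radius $am_*^2/4$. It follows that
$M_P=\psi'\circ\psi^{-1}$ extends holomorphically, with modulus at most $1$, to
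the convex set $G$ of points at distance less than $am_*^2/4$ from $[a,b]$.

Let $\chi$ map $G$ conformally onto the unit disc. The function $M_P-M_Q$ is
bounded by $2$ on $G$ and vanishes at $x_1,\dots,x_r$. By the Schwarz lemma,
\[
|M_P(x)-M_Q(x)|\leqslant2\prod_{j=1}^r
\left|\frac{\chi(x)-\chi(x_j)}{1-\overline{\chi(x_j)}\chi(x)}\right|\;.
\]
Since $[a,b]$ is compact in $G$, each factor is at most some $\theta<1$ that
depends only on $a$, $b$ and $m_*$.
\end{proof}

We now turn to a finite number of files. Suppose that file $i$ is requested at
the times of a Poisson process of rate $\omega_i$, and let the cache have size
$c\in\{1,\dots,n-1\}$. For a weight law $P$, the mean rate of misses divided by
the mean rate of requests is
\[
\pi_c(P)=\frac1n\,\EE\big[W_n\II_{\{S_n\geqslant c\}}\big]\;.
\]
For Gamma weights, $W_n$ is independent of the request probabilities, and
$\pi_c(P)=\PP(S_n\geqslant c)$. In general the two quantities differ by at most
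$\EE|W_n/n-1|$.

Given the weights, the stationary list is sorted by independent exponential ages
with rates $\omega_i$ \cite{fh}. Conditioning on the age $t$ of the requested
file and integrating by parts, we get
\begin{equation}\label{eq:finite}
\pi_c(P)=\int_0^\infty\phi_P''(t)\,
\PP\big(\mathrm{Bin}(n-1,1-\phi_P(t))\geqslant c\big)\,dt
=\int_0^1M_P(x)\beta_c(x)\,dx\;,
\end{equation}
where $\beta_c$ is the Beta density with parameters $(c,n-c)$. We use the last
integral to define $\pi_c(P)$ for all $P\in\cP$ and all real $c\in(0,n)$.

\begin{thm}\label{thm:finite}
For every $n\geqslant2$, theorem \ref{thm:main} and corollary \ref{cor:ident}
remain true when the function $x\mapsto M_P(x)$ on $(0,1)$ is replaced by the
function $c\mapsto\pi_c(P)$ on $(0,n)$.
\end{thm}

\begin{proof}
We first check the analogue of corollary \ref{cor:index}. With $P$, $Q$ and $N$
as there, let $g=\sigma(Q)(M_P-M_Q)$, which is not identically zero. Suppose that
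$c_1<\dots<c_N$ satisfy $(-1)^{j-1}\int g\beta_{c_j}\geqslant0$. Up to positive
factors depending only on $c$ or only on $x$, the kernel $\beta_c(x)$ equals
$\exp(c\ln\frac{x}{1-x})$. So it is strictly totally positive, by (F2). We
discretize these integrals and $\int|g|$ by (F3), and apply lemma \ref{lem:cut}
to the vectors obtained from $g,-g,g,\dots$. This gives $0<y_1<\dots<y_N<1$ with
$(-1)^{j-1}g(y_j)>0$, contrary to corollary \ref{cor:index}.

The map $P\mapsto\pi_c(P)$ is continuous, by step 1 and dominated convergence.
Steps 2 to 4 used only these two properties, together with the condition
$p_0<1-x_r$, whose role was to make the data positive. Here $\pi_c(P)>0$ for all
$P\neq\delta_0$. So these steps apply with that condition replaced by $p_0<1$.
Corollary \ref{cor:ident} follows as before.
\end{proof}

\section{Examples}\label{sec:ex}

We first compute the bounds for one and two measurements. We then apply theorem
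\ref{thm:signs} to the three nondegenerate examples of \cite{bhp}.

\begin{ex}
Let $r=1$ and $0<m_1<1-x_1$. Then $P^+=(1-1/w)\delta_0+(1/w)\delta_w$ with
$w=(1-m_1)/x_1$, and $P^-$ is the Dirac mass at $m_1/(1-x_1)$. Their curves are
\[
M_{P^+}(x)=\Big(1-\frac{1-m_1}{x_1}\,x\Big)_+\;,\qquad
M_{P^-}(x)=m_1\,\frac{1-x}{1-x_1}\;.
\]
So with one measurement, the sharp bounds are those given by convexity.
\end{ex}

\begin{ex}\label{ex:two}
For $r=2$, the law $P^-$ has an atom at $0$ and one positive atom. Its curve is
the positive part of the line through the two data points. The law $P^+$ has two
positive atoms. Take for instance
\[
\PP(S>11/32)=5/8\;,\qquad\PP(S>5/8)=1/3\;.
\]
Then $P^+=\frac12\delta_{2/3}+\frac12\delta_{4/3}$. Indeed, with $z=e^{-2t/3}$,
the curve of this law is
\[
x=1-\frac{z+z^2}{2}\;,\qquad M_{P^+}(x)=\frac{z+2z^2}{3}\;,
\]
and it meets the data at $z=3/4$ and $z=1/2$. Taking $z=1/4$, we find that the
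values of $\PP(S>27/32)$ compatible with the data form exactly the interval
$(23/216,\,1/8]$. A convex survival function on $[0,1]$ with the same data could
reach $5/36>1/8$.
\end{ex}

\begin{ex}
Let $P$ and $Q$ have the same finite positive mean. Suppose that $dP=e^h\,dQ$,
where $h:[0,\infty)\to[-\infty,\infty)$ is concave. This is the relative
log-concavity of \cite{whitt}. We claim that $M_P\geqslant M_Q$.

If $M_P(x)<M_Q(x)$ for some $x$, apply theorem \ref{thm:signs} to the points $0$
and $x$. We obtain $w_0>w_1>w_2$ and a real $\tau$ with
$\rho(w_1)<\tau<\min(\rho(w_0),\rho(w_2))$. The concave function $h(w)-\tau w$ is
then positive at $w_0$ and $w_2$ and negative at $w_1$, which is impossible.

Now take for $Q$ a Gamma, Geometric or Poisson law, whose curves are computed in
\cite{bhp}. Log-concave sequences are understood to have no internal zeros.
\begin{itemize}
\item If the density of the weights is $w^{\alpha-1}$ times a log-concave
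function, with $\alpha>0$, then
\[
\PP(S>x)\geqslant(1-x)^{1+1/\alpha}\;.
\]
\item If the weights take values in $\NN$, have mean $(1-p)/p$, and
$\PP(\omega_1=j)$ is log-concave in $j$, then
\[
\PP(S>x)\geqslant\frac{(1-x)(1-p-x)_+}{1-p}\;.
\]
\item If the weights take values in $\NN$, have mean $\lambda$, and
$j!\,\PP(\omega_1=j)$ is log-concave in $j$, then
\[
\PP(S>x)\geqslant(1-x)\Big(1+\frac{\ln(1-x)}{\lambda}\Big)_+\;.
\]
\end{itemize}
Thus each of these three laws gives the stochastically smallest search cost in
its class.
\end{ex}

Our results concern the limit $S$ and the weighted ratios $\pi_c$. They leave
open the corresponding question for a single finite list: does the distribution
of $S_n$ determine a deterministic vector of request probabilities, up to order?

\end{document}
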